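\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Alg}{\ensuremath{\mathtt{Alg}}}
\newcommand{\OPT}{\ensuremath{\mathtt{OPT}}}
\newcommand{\Hold}{\ensuremath{\mathtt{Hold}}}
\newcommand{\Audit}{\ensuremath{\mathtt{Audit}}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\hel}{d_{\mathrm{H}}^{2}}
\newcommand{\Nearly}{N_{\mathrm{early}}}
\newcommand{\Nlate}{N_{\mathrm{late}}}

\title{Online Paging with Bandit Predictions:\\
A Cube-Root Trade-off between Space and Regret}
\author{Claude}
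\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{bandit} access model of Emek, Kutten, and Shi, an online paging
algorithm with a cache of size $k$ queries one of $M$ predictors of next
arrival times in each of $T$ rounds. They obtain regret
$O(\eta + T^{2/3} k \sqrt{M})$ with respect to the offline optimum, where
$\eta$ is the number of wrong predictions of the best predictor. Since the
model is motivated in part by the cost of space, we ask how far this bound can
be improved by an algorithm that stores $S$ words.

Our main result is a lower bound. Let $k, M \geq 2$ and $S \geq k$, and let $C$
be a large constant. If there are $n \geq T^{2}$ pages and
$T \geq C k^{2} M S \log n$, then every randomized algorithm has regret
$\Omega((k M^{2} T / (S \log n))^{1/3})$, even when one predictor never errs.
For $S \geq C(k + M + \log T)$, we give an algorithm with regret
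$O(\eta + kM \log T + (k M^{2} T \log^{2} T / S)^{1/3})$. Where both results
apply, they match up to a factor of $O(\log T)$ for $\eta = 0$ and $n$
polynomial in $T$. Deterministic algorithms fare much worse: for $\eta = 0$,
$n \geq T^{2}$, and $Ck \leq S \leq T/(9M)$, their optimal regret is
$\Theta(kT/S)$.
\end{abstract}

\section{Introduction}

A cache replacement policy consumes the resource that it manages, since its
records occupy fast memory. It can therefore remember only a few of the pages
that it has evicted. This matters when the policy takes advice. If an advisor
wrongly declares a page useless and the page is evicted and forgotten, then its
return looks like a request for a new page, and the mistake goes unnoticed.
This paper determines the cost of such unnoticed mistakes when the policy has
to choose among several advisors.

The \emph{paging} problem is defined over a set $[n]$ of pages and a cache that
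holds $k$ of them, $2 \leq k < n$. In round $t \in [T]$, a page $\sigma_{t}$ is
requested. The round is a \emph{hit} if $\sigma_{t}$ is cached. Otherwise it is
a \emph{miss}, and the algorithm replaces one cached page by $\sigma_{t}$. The
cost of an algorithm is its number of misses.

\subparagraph*{NAT and Regret.}
As in \cite{EKS21}, we append virtual requests $\sigma_{T+i} = i$ for
$i \in [n]$. The \emph{next arrival time (NAT)} of round $t \in [T]$ is
\[
A_{t} \, = \, \min \{ t' > t \mid \sigma_{t'} = \sigma_{t} \} \, .
\]
Evicting the page whose next request is latest attains the optimal cost \OPT{}
\cite{Bel66}. The \emph{regret} of an online algorithm \Alg{} is
$\Ex[\cost(\Alg)] - \OPT$.

\subsection{Predictions under a Space Budget}

\subparagraph*{NAT Predictors.}
There are $M \geq 2$ predictors. Predictor $j$ has a prediction
$a_{t}^{j} \in (t, T+n]$ for each $A_{t}$, and
\begin{equation} \label{eq:eta}
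\eta^{\min} \, = \, \min_{j \in [M]}
\big| \{ t \in [T] : a_{t}^{j} \neq A_{t} \} \big| \, .
\end{equation}
A predictor with no errors is \emph{exact}. The requests and predictions are
fixed before the algorithm draws its random bits. The algorithm knows $n$, $k$,
$M$, and $T$, but it does not know $\eta^{\min}$ or the best predictor.

\subparagraph*{Access Models.}
After serving $\sigma_{t}$, an algorithm with \emph{full information} access
receives $a_{t}^{1}, \dots, a_{t}^{M}$. An algorithm with \emph{bandit} access
selects one predictor $j_{t}$ and receives only $a_{t}^{j_{t}}$. Emek, Kutten,
and Shi \cite{EKS21} introduced the bandit model to capture the time and space
that predictions consume. They proved the regret bound
\begin{equation} \label{eq:eks}
O \big( \eta^{\min} + T^{2/3} k M^{1/2} \big) \, ,
\end{equation}
which holds for every $n$. Their algorithm keeps predictions only from the last
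$T^{1/3}$ rounds.

\subparagraph*{Space.}
A \emph{word} consists of $\omega = \lceil \log_{2}(n+T) \rceil$ bits, enough
for one page name or one prediction. An algorithm has \emph{space} $S$ if the
\emph{state} that it carries from one round to the next consists of $S$ words.
The state includes the names of the cached pages, so we assume throughout that
$S \geq k$. Its content is otherwise arbitrary and may include hash values,
sketches, and the like. Computation within a round is unrestricted, and the
round number is available for free. In the lower bounds, so is an unlimited
random string that can be read in every round.

\subsection{Our Contribution}

Our main result is that under bandit access, a space budget forces the regret
to grow with $T$ even in the presence of an exact predictor.

\begin{theorem} \label{thm:lower}
Suppose that $n \geq T^{2}$ and $T \geq 100 k^{2} M S \omega$. For every
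randomized algorithm with bandit access and space $S$, there is an instance
with $\eta^{\min} = 0$ on which its regret is
\[
\Omega \left( \Big( \frac{k M^{2} T}{S \log n} \Big)^{1/3} \right) .
\]
\end{theorem}

The exponents of all four parameters are optimal. Here and below, $C$ is a
sufficiently large absolute constant.

\begin{theorem} \label{thm:upper}
For every $n$ and every $S \geq C (k + M + \log T)$, there is a randomized
algorithm with bandit access and space $S$ whose regret is
\[
O \left( \eta^{\min} + k M \log T +
\Big( \frac{k M^{2} T \log^{2} T}{S} \Big)^{1/3} \right) .
\]
\end{theorem}

In the range of Theorem~\ref{thm:lower}, the lower bound is $\Omega(kM)$. Thus,
where both theorems apply and $n$ is polynomial in $T$, they determine the
optimal regret for $\eta^{\min} = 0$ up to a factor of $O(\log T)$. For fixed
$k$ and $M$ and the error measure \eqref{eq:eta}, the exponent $2/3$ in
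\eqref{eq:eks} drops to $1/3$ with only $O(\log T)$ words. No polylogarithmic
number of words lowers it further.

Randomization is essential for this. A deterministic algorithm can do little
better than remembering the last $S$ requests.

\begin{theorem} \label{thm:det}
Consider deterministic algorithms with bandit access and space $S$, and
instances with $\eta^{\min} = 0$.
\begin{enumerate}
\item[(a)] If $n \geq T^{2}$ and $T \geq 9S$, then every algorithm has regret
at least $kT/(72 S)$ on some instance.
\item[(b)] If $S \geq Ck$, then some algorithm has regret $O(kT/S + kM)$ on all
instances.
\end{enumerate}
\end{theorem}

\begin{corollary}
Fix $k, M \geq 2$ and $0 < \alpha < 1$. Let $n = T^{2}$ and
$S = \lceil T^{\alpha} \rceil$. The optimal regret under bandit access, over
instances with an exact predictor, is $T^{(1-\alpha)/3 + o(1)}$ for randomized
algorithms and $\Theta(T^{1-\alpha})$ for deterministic ones.
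\end{corollary}

The trade-off is caused by bandit access. With full information and an exact
predictor, a deterministic algorithm with space $O(k+M)$ has regret at most
$kM$ (Proposition~\ref{prop:full}).

\subparagraph*{Where the Cube Root Comes From.}
Suppose that the pages worth keeping return after about $L$ rounds, and that
the bad predictors fail to announce a few of them. An algorithm has two ways to
find the good predictor. It can remember unannounced pages, which exposes one
omission in $L/S$ and costs about $ML/S$ misses in total. Or it can compare how
many useful pages the predictors announce. There are about $kT/L$ such pages,
so this is a bandit problem with regret about $\sqrt{MkT/L}$. The two costs
meet at $(kM^{2}T/S)^{1/3}$. Theorem~\ref{thm:lower} shows that no other use of
the memory is substantially better, and Theorem~\ref{thm:upper} combines the
two methods for arbitrary request sequences.

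\subsection{Related Work and Discussion}

Paging with one NAT predictor was introduced by Lykouris and Vassilvitskii
\cite{LV18} and developed in \cite{Roh20, Wei20}. The model with several
predictors, and the regret objective, are from \cite{EKS21}. Eli\'a\v{s},
Kaplan, Mansour, and Moran \cite{EKMM24} obtain regret $O(\mu^{*} + k \log M)$
given $M$ predicted request sequences, the best of which makes $\mu^{*}$
mistakes. They extend their approach to NAT predictions and prove an
$\Omega(k \log M)$ lower bound. Their algorithms see all predictors and have no
space budget.

Bandit access has also been studied for metrical task systems
\cite{ACEPS23, CE25}. Co\c{s}a and Eli\'a\v{s} \cite{CE25} show that $2/3$ is
the optimal regret exponent there. Their lower bound uses a specially
constructed task system, and its benchmark is the best of several arbitrary
heuristics, so it does not apply to paging with an exact predictor.

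Memory lower bounds for learning with experts \cite{SWXZ22, PR23} concern space
that is sublinear in the number of experts, whereas ours already hold for two
predictors. Closer to our setting is the work of Ryabchenko, Attias, and Roy
\cite{RAR25} on delayed feedback when only a limited number of pending rounds
can be tracked. Like them, we track a random sample of the rounds. Their
constraint counts tracked rounds rather than bits, and their minimax regret is
$\Omega(\sqrt{T})$ for every capacity.

Several of our tools are standard. The entropy estimate in
Lemma~\ref{lem:block} is the usual argument for the index problem \cite{KNR99},
and hiding a repeated item in a random stream recalls the needle problem (see
\cite{BGLWWZ24}). Averaging against an uninformative reference instance is from
\cite{ACFS02}. Our algorithms use the interval selection rule of Faigle and
Nawijn \cite{FN95}, and the randomized one uses log-barrier weights
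\cite{FLLST16, WL18}. The main new step of the lower bound is to control both
ways of learning together, summed over all predictors, when the queries may
depend on the page names. The main new step of the upper bound is a reward that
all correct predictors would earn in the same round, which makes its delay
harmless.

Our results have two limitations. First, the lower bounds take $n \geq T^{2}$.
They apply to guarantees that hold for every $n$, such as \eqref{eq:eks}, and
do not address a fixed $n$ with $T \to \infty$. Second, \cite{EKS21} prove
\eqref{eq:eks} also for a smaller error measure, which counts a wrong
prediction only if it takes part in an inversion of the arrival order. Our
lower bounds hold for that measure too, since they use an exact predictor. Our
upper bounds are proved only for \eqref{eq:eta}.

\subsection{Paper's Organization}

Section~\ref{sec:lower} proves the two lower bounds. Section~\ref{sec:single}
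analyzes a procedure that follows a single sequence of predictions.
Section~\ref{sec:multiple} builds on this procedure to prove the upper bounds.
Throughout, we write $m = k - 1$.

\section{Regret Lower Bounds} \label{sec:lower}

\subsection{Definitions and Notations for the Hard Instances}

Both constructions have $n \geq T^{2}$ and $k \leq T$. Let
$q = \lfloor (n-k)/T \rfloor \geq T-1$. Give each round a \emph{pool} of $q$
pages, so that the pools are disjoint from each other and from the initial
cache.

An instance consists of $B = \lfloor T/(L+m) \rfloor$ \emph{blocks}, where $L$
is chosen later. A block starts with a \emph{scan} of $L$ rounds, each
requesting a page from its own pool. It ends with $m$ \emph{probes}, which
request distinct pages from the pools of that scan. Each round after the last
block requests a page from its own pool.

A scanned page that is also probed is a \emph{needle}. The \emph{default}
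prediction in round $t$ is $T + \sigma_{t}$, which says that the page never
returns. It is correct in every round except those that scan a needle. A
predictor \emph{flags} a needle if, when the needle is scanned, it predicts the
round of the corresponding probe. All predictions other than flags are default,
so a predictor that flags every needle is exact.

\begin{lemma} \label{lem:needles}
On such an instance, $\cost(\Alg) - \OPT$ equals the number of needles whose
probe is a miss for \Alg{}.
\end{lemma}

\begin{proof}
Every request other than the probe of a needle is a miss for all algorithms. At
most $k-1$ needles await their probes at any time, so an offline algorithm
never has to evict one of them.
\end{proof}

\subsection{Deterministic Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:det}(a)]
Set $L = 8S$, so $L \leq q$. Since $q \geq 17$, we have
$2^{\omega} \leq 2(n+T) \leq 2(q+3)(q+1) \leq q^{3}$. Hence \Alg{} has at most
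$q^{3S}$ states.

We define states $z_{0}, \dots, z_{B}$ by running \Alg{} with default answers
to all of its queries. Let $z_{0}$ be the initial state, and start block $b$
from $z_{b-1}$. Among the $q^{L}$ possible scans, some $q^{5S}$ lead to the
same state. At most $\binom{L}{2m} q^{2m} \leq q^{4m} < q^{5S}$ scans differ
from a given scan in at most $2m$ rounds. Therefore, two scans $x_{b}$ and
$x'_{b}$ lead to the same state and differ in more than $2m$ rounds.

In the run on $x_{b}$, some predictor $j(b) \in \{1,2\}$ is queried in at most
half of these rounds. Choose $m$ of them in which $j(b)$ is not queried, and
let $y_{b}$ list the pages of $x_{b}$ in the chosen rounds. Let $z_{b}$ be the
state reached after $x_{b}$ followed by the probes $y_{b}$. The same state is
reached after $x'_{b}$ followed by $y_{b}$.

Some $j \in \{1,2\}$ equals $j(b)$ for at least $B/2$ blocks. The instance
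requests $x_{b} y_{b}$ in these blocks and $x'_{b} y_{b}$ in the others, which
then contain no needles. Predictor $j$ flags all needles, and the other
predictors flag none. By induction over the rounds, \Alg{} receives only
default answers and passes through $z_{0}, \dots, z_{B}$.

The state after $x_{b}$ is also reached after $x'_{b}$, when no page of $y_{b}$
has ever been requested. Its cache thus contains no page of $y_{b}$, and all
needles are missed. By Lemma~\ref{lem:needles}, the regret is at least
$\frac{m}{2} \lfloor \frac{T}{9S} \rfloor \geq \frac{kT}{72S}$.
\end{proof}

\subsection{Randomized Algorithms}

Against a randomized algorithm, we cannot place the needles where the exact
predictor is not queried. Instead, we hide its flags among many others on which
all predictors agree. Let $s = S\omega$ and set
\[
\ell = \left\lceil 64 \Big( \frac{T s^{2}}{m^{2} M} \Big)^{1/3} \right\rceil ,
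\qquad L = m \ell , \qquad \varepsilon = \frac{s}{\ell} \, .
\]
The assumption $T \geq 100 k^{2} M s$ gives $\ell \geq 64 s$ and
$m(\ell+1) \leq 66 (T s^{2} m / M)^{1/3} \leq T$. Hence
$T/(4m\ell) \leq B \leq T/(m\ell)$, and
\begin{equation} \label{eq:params}
\varepsilon \leq \frac{1}{2} , \qquad
\frac{k+2}{\ell} \leq \frac{1}{8} , \qquad
\frac{B \varepsilon^{2}}{m} \leq \frac{M}{2^{18}} , \qquad
\varepsilon B = \Omega \left( \Big( \frac{k M^{2} T}{s} \Big)^{1/3} \right) .
\end{equation}

\subparagraph*{The Distributions.}
Divide each scan into $m$ \emph{segments} of $\ell$ rounds. The page $X_{r,i}$
in position $i$ of segment $r$ is uniform in its pool. Let $\mathcal{U}_{r}$ be
the union of the pools of segment $r$, and let $Y_{r} \in \mathcal{U}_{r}$ be
the $r$-th probe. All random choices are independent. Under the distribution
$\mathcal{D}_{j}$, $j \in [M]$, each block is special with probability
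$\varepsilon$ and ordinary otherwise.
\begin{itemize}
\item In an \emph{ordinary} block, each segment $r$ is treated as follows. With
probability $1/2$, choose $i \in [\ell]$ uniformly, set $Y_{r} = X_{r,i}$, and
let all predictors flag this needle. Otherwise, $Y_{r}$ is a \emph{decoy},
uniform in $\mathcal{U}_{r}$, and the segment has no flag.
\item In a \emph{special} block, choose $(r,i) \in [m] \times [\ell]$ uniformly
and set $Y_{r} = X_{r,i}$. Only predictor $j$ flags this \emph{special needle}.
The other segments are treated as in an ordinary block.
\end{itemize}
The reference distribution $\mathcal{D}_{0}$ is the same, except that nobody
flags the special needles. An \emph{accident} occurs if a decoy is one of the
scanned pages. In the absence of accidents, predictor $j$ is exact under
$\mathcal{D}_{j}$.

\subparagraph*{A Single Block.}
Fix the random string of \Alg{}, a block, and the state $z$ at the start of the
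block. Let $F_{r} \in [\ell] \cup \{\perp\}$ be the position of segment $r$ in
which \Alg{} receives a flag, with $\perp$ if it receives none. The run during
the scan is determined by $(X,F)$.

Let $J_{r,i}$ be the predictor that \Alg{} queries in position $(r,i)$ if it
has received no flag earlier in segment $r$. This is a function of $X$ and
$F_{1}, \dots, F_{r-1}$. Let $Q$ be the law of an ordinary block, and define
\[
w_{r,j} = \frac{1}{\ell} \big| \{ i : J_{r,i} = j \} \big| , \qquad
\pi_{j}(z) = \frac{1}{m} \sum_{r \in [m]} \Ex_{Q} [ w_{r,j} ] \, .
\]
Notice that $\sum_{j} w_{r,j} = \sum_{j} \pi_{j}(z) = 1$.

\begin{lemma} \label{lem:miss}
In a special block of $\mathcal{D}_{j}$ that starts from $z$, the special
needle is missed with probability at least $1 - \pi_{j}(z) - k/\ell$.
\end{lemma}

\begin{proof}
Let $(r,i)$ be the special position. Then $J_{r,i} = j$ with probability
$\pi_{j}(z)$. Otherwise, the run is the same as under $\mathcal{D}_{0}$ with
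the same random choices. Under $\mathcal{D}_{0}$, the index $i$ is uniform
given $r$, $X$, and the state after the scan. The cache at that time therefore
contains $X_{r,i}$ with probability at most $k/\ell$. No other probe requests
this page.
\end{proof}

For $0 \leq j \leq M$, let $P_{j}(z)$ be the law under $\mathcal{D}_{j}$ of the
state at the end of the block. We compare these laws in squared Hellinger
distance,
\[
\hel(\mu,\nu) = 1 - \sum_{y} \sqrt{\mu(y)\nu(y)}
= \frac{1}{2} \sum_{y} \big( \sqrt{\mu(y)} - \sqrt{\nu(y)} \big)^{2} .
\]
The next lemma is the core of the proof. Its right-hand side does not depend on
$M$.

\begin{lemma} \label{lem:block}
$\sum_{j \in [M]} \hel \big( P_{0}(z), P_{j}(z) \big)
\leq 40 \varepsilon^{2} / m$.
\end{lemma}

\begin{proof}
Let $W$ be the state after the scan. The state after the block is a function of
$(F,W,Y)$, and applying a function cannot increase $\hel$. It thus suffices to
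compare the laws of $(F,W,Y)$. Put
\[
I = \{ r : F_{r} = \perp \} , \qquad V = \big( F, W, (Y_{r})_{r \notin I} \big) .
\]
All expectations in this proof are under $Q$. Under $Q$ and given $V$, the
decoys $(Y_{r})_{r \in I}$ are uniform and independent of each other and of
$X$.

For $r \in I$ and $y \in \mathcal{U}_{r}$, define
\[
\rho_{r,j}(y) = q \sum_{i \in [\ell]} Q ( X_{r,i} = y , \, J_{r,i} = j \mid V ) ,
\qquad \rho_{r}(y) = \sum_{j \in [M]} \rho_{r,j}(y) \, .
\]
Write $\avg$ for the average over the $\ell q$ pages $y \in \mathcal{U}_{r}$.
Then $\avg \rho_{r,j} = \Ex[w_{r,j} \mid V]$ and $\avg \rho_{r} = 1$.

\medskip\noindent\emph{Step 1: densities.}
We express the outcomes of a special block as densities with respect to the
$Q$-law of $(F,W,Y)$. A position $(r,i)$ is special with probability
$1/(m\ell)$, while $Q(F_{r} = i) = 1/(2\ell)$. Thus the outcomes in which
predictor $j$ is queried at the special position and flags it have density
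\[
g_{j} = \frac{2}{m} \sum_{r \in [m]}
Q ( F_{r} \neq \perp , \, J_{r,F_{r}} = j \mid V ) \, .
\]
If the queried predictor does not flag the special needle, then the scan runs
as it does under $Q$ given $F_{r} = \perp$, an event of probability $1/2$. The
only change is that $Y_{r}$ equals $X_{r,i}$ instead of taking each value with
probability $1/(\ell q)$. Thus the outcomes in which predictor $j$ is queried
at the special position and does not flag it have density
\[
\hat{g}_{j} = \frac{2}{m} \sum_{r \in I} \rho_{r,j}(Y_{r}) \, .
\]
The densities under $\mathcal{D}_{0}$ and $\mathcal{D}_{j}$ are therefore
\[
f_{0} = 1 - \varepsilon + \varepsilon \sum_{j' \in [M]} \hat{g}_{j'} , \qquad
f_{j} = f_{0} + \varepsilon ( g_{j} - \hat{g}_{j} ) \, .
\]
Both are at least $1 - \varepsilon \geq 1/2$.

\medskip\noindent\emph{Step 2: few pages are remembered.}
Call $y \in \mathcal{U}_{r}$ \emph{heavy} if $\rho_{r}(y) > 8$. Write
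$\rho_{r,j} = \rho^{+}_{r,j} + \rho^{-}_{r,j}$, where $\rho^{+}_{r,j}$ is the
restriction to the heavy pages. Since the pools are disjoint, on the event
$V = v$ we have
\[
\avg ( \rho_{r} \ln \rho_{r} )
= \frac{1}{\ell} \sum_{i \in [\ell]} \big( \ln q - H(X_{r,i} \mid V = v) \big) ,
\]
where $H$ is entropy in nats. Given $F$ and $(Y_{r})_{r \notin I}$, the pages
$X_{r,i}$ with $r \in I$ are independent and uniform. Conditioning further on
$W$, which takes at most $2^{s}$ values, lowers their joint entropy by at most
$s$ on average. Subadditivity of entropy gives
$\Ex \sum_{r \in I} \avg ( \rho_{r} \ln \rho_{r} ) \leq s/\ell = \varepsilon$.

The function $x \ln x - x + 1$ is nonnegative, and it is at least $x$ for
$x > 8$. As $\avg \rho_{r} = 1$, it follows that
\begin{equation} \label{eq:heavy}
\Ex \sum_{r \in I} \sum_{j \in [M]} \avg \rho^{+}_{r,j} \, \leq \, \varepsilon \, .
\end{equation}

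\medskip\noindent\emph{Step 3: cancellation among the segments.}
Define
\[
d_{r,j} = \one[ F_{r} \neq \perp , \, J_{r,F_{r}} = j ]
- \one[ F_{r} = \perp ] \, w_{r,j} \, .
\]
Then $g_{j} - \hat{g}_{j} = \alpha_{j} - \beta^{-}_{j} - \beta^{+}_{j}$, where
\[
\alpha_{j} = \frac{2}{m} \, \Ex \Big[ \sum_{r \in [m]} d_{r,j} \Bigm| V \Big] ,
\qquad
\beta^{\pm}_{j} = \frac{2}{m} \sum_{r \in I}
\big( \rho^{\pm}_{r,j}(Y_{r}) - \avg \rho^{\pm}_{r,j} \big) \, .
\]
Given $X$ and $F_{1}, \dots, F_{r-1}$, the variable $d_{r,j}$ has mean $0$ and
second moment $(w_{r,j} + w_{r,j}^{2})/2 \leq w_{r,j}$. So
$d_{1,j}, \dots, d_{m,j}$ are martingale differences, and Jensen's inequality
yields $\sum_{j} \Ex [\alpha_{j}^{2}] \leq 4/m$.

Given $V$, the summands of $\beta^{-}_{j}$ are independent and centered.
Moreover, $\sum_{j} (\rho^{-}_{r,j})^{2} \leq 8 \rho_{r}$. Hence
$\sum_{j} \Ex [(\beta^{-}_{j})^{2}] \leq 32/m$. Since $\alpha_{j}$ is a
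function of $V$, it is orthogonal to $\beta^{-}_{j}$. Together with
\eqref{eq:heavy}, this gives
\begin{equation} \label{eq:moments}
\sum_{j} \Ex \big[ (\alpha_{j} - \beta^{-}_{j})^{2} \big] \leq \frac{36}{m} ,
\qquad
\sum_{j} \Ex \big| \beta^{+}_{j} \big| \leq \frac{4 \varepsilon}{m} \, .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Write $f_{j} - f_{0} = \delta + \delta'$ with
$\delta = \varepsilon (\alpha_{j} - \beta^{-}_{j})$ and
$\delta' = -\varepsilon \beta^{+}_{j}$. Since $f_{0}, f_{j} \geq 1/2$,
\[
\big( \sqrt{f_{j}} - \sqrt{f_{0}} \big)^{2}
\leq \min \big\{ \tfrac{1}{2} (\delta + \delta')^{2} , \, |\delta + \delta'| \big\}
\leq 2 \delta^{2} + 2 |\delta'| \, .
\]
The last inequality uses the first term of the minimum if
$|\delta| \geq |\delta'|$, and the second term otherwise. Take expectations,
divide by $2$, and sum over $j$. The lemma follows from \eqref{eq:moments}.
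\end{proof}

\subparagraph*{Combining the Blocks.}
We use a standard form of Hellinger subadditivity (cf.\ \cite{Jay09}), proved
in Appendix~\ref{app:chain}.

\begin{lemma} \label{lem:chain}
Consider two finite Markov chains $(z_{0}, \dots, z_{B})$ with the same initial
state, transition laws $P^{b}(\cdot)$ and $\tilde{P}^{b}(\cdot)$ in step $b$,
and expectations $\Ex$ and $\tilde{\Ex}$, respectively. Let
$\Gamma = \sum_{b} \hel ( P^{b}(z_{b-1}), \tilde{P}^{b}(z_{b-1}) )$. For every
$[0,1]$-valued function $\phi$ of the trajectory and every $\theta \in (0,1)$,
\[
\tilde{\Ex} [\phi] \, \geq \, \Ex [\phi] - \Ex [\Gamma] / \theta - \sqrt{2\theta} \, .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix the random string of \Alg{}, and write $\Ex_{j}$ for expectation under
$\mathcal{D}_{j}$. The states $z_{0}, \dots, z_{B}$ at the block boundaries
form a Markov chain. Using a superscript for the block, put
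\[
\phi_{j} = \frac{1}{B} \sum_{b} \big( 1 - \pi^{b}_{j}(z_{b-1}) \big) , \qquad
\Gamma_{j} = \sum_{b} \hel \big( P^{b}_{0}(z_{b-1}), P^{b}_{j}(z_{b-1}) \big) \, .
\]
On every trajectory, $\frac{1}{M} \sum_{j} \phi_{j} = 1 - 1/M \geq 1/2$.
Lemma~\ref{lem:block} and \eqref{eq:params} give
$\frac{1}{M} \sum_{j} \Gamma_{j} \leq 2^{-10}$. Lemma~\ref{lem:chain} with
$\theta = 2^{-7}$ now yields
\[
\frac{1}{M} \sum_{j \in [M]} \Ex_{j} [\phi_{j}]
\, \geq \, \frac{1}{2} - \frac{1}{8} - \frac{1}{8} \, = \, \frac{1}{4} \, .
\]

Each decoy causes an accident with probability $1/q$. Given which blocks are
special, some accident thus occurs with probability at most
$mB/q \leq 2/\ell$. Let $N$ be the number of missed special needles if there is
no accident, and $0$ otherwise. By Lemma~\ref{lem:miss} and \eqref{eq:params},
\[
\frac{1}{M} \sum_{j \in [M]} \Ex_{j} [N]
\, \geq \, \varepsilon B \Big( \frac{1}{4} - \frac{k+2}{\ell} \Big)
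\, \geq \, \frac{\varepsilon B}{8} \, .
\]
This holds for every random string, hence also on average. So on some instance
without accidents, drawn from some $\mathcal{D}_{j}$ with $j \in [M]$, the
algorithm misses at least $\varepsilon B/8$ needles in expectation. Predictor
$j$ is exact on this instance. Lemma~\ref{lem:needles} and \eqref{eq:params}
complete the proof.
\end{proof}

\section{Single Prediction Sequence} \label{sec:single}

All our algorithms pass one prediction $a_{t}$ per round to a procedure called
\Hold{}, which manages the cache. This section identifies the wrong predictions
that contribute to its regret.

\subsection{Definitions and Notations for Analysis}

An \emph{interval} $(t,a)$ \emph{covers} the rounds $u$ with $t < u < a$. A
family of intervals is \emph{feasible} if it covers each round at most $m$
times. We order intervals by right endpoint, breaking ties by left endpoint.
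The \emph{greedy rule} goes over a family in this order and takes each interval
that keeps its selection feasible. It is known to find a feasible subfamily of
maximum size \cite{YG87, FN95, CL95}.

Round $t$ has a \emph{true interval} $(t, A_{t})$ and a \emph{predicted
interval} $(t, a_{t})$. Consider an optimal offline algorithm. At most $k$ of
its hits are first requests of their pages. Every other hit ends a true
interval throughout which the page stays cached. The intervals of this kind
that cover a round $u$ belong to distinct pages other than $\sigma_{u}$, so
there are at most $m$ of them. We may therefore fix a feasible family
$\mathcal{O}$ of true intervals, all ending by round $T$, such that
\begin{equation} \label{eq:opt}
|\mathcal{O}| \, \geq \, T - \OPT - k \, .
\end{equation}

\subparagraph*{Procedure \Hold{}.}
The calling algorithm divides the rounds into consecutive \emph{epochs},
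possibly adaptively. \Hold{} keeps a list of predicted intervals $(t,a_{t})$,
each with its page $\sigma_{t}$, and empties the list between epochs. Round $u$
has four steps.
\begin{enumerate}
\item Remove the listed intervals that end at $u$. These are \emph{accepted}.
\item If $k$ intervals remain, \emph{discard} the last one in the order.
\item On a miss, evict a page that belongs to no listed interval.
\item Receive $a_{u}$ and add $(u, a_{u})$ to the list.
\end{enumerate}
The list has at most $m$ entries in step~3, so this step is always possible.
The page of an interval stays cached while the interval is listed. In
particular, if $(t,a_{t})$ is accepted and $a_{t} \geq A_{t}$, then round
$A_{t}$ is a hit.

An interval is \emph{internal} if its two endpoints lie in the same epoch. An
internal interval \emph{fits} if it forms a feasible family together with the
accepted intervals that precede it.

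\subsection{Reducing Cost Analysis to Interval Counting}

\begin{lemma} \label{lem:fit}
A predicted interval is accepted if and only if it is internal and fits.
\end{lemma}

\begin{proof}
Accepted intervals are internal. Those that cover a round $u$ are all listed
after step~2 of that round. So the accepted intervals form a feasible family,
and each of them fits.

Suppose that an internal predicted interval $I$ is not accepted, so it is
discarded. Let $u$ be the last round covered by $I$ in which the list holds $m$
predecessors of $I$ after step~2. The round that discards $I$ shows that $u$
exists. If one of these $m$ intervals were discarded later, then that round
would contradict the choice of $u$. They all end within the epoch, so they are
all accepted. They all cover $u$, hence $I$ does not fit.
\end{proof}

Let $K$ be the number of boundaries between epochs. Let $\Nearly$ be the number
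of accepted intervals with $a_{t} < A_{t}$. Let $\Nlate$ be the number of
rounds with $a_{t} > A_{t}$ whose true interval belongs to $\mathcal{O}$, is
internal, and fits.

\begin{lemma} \label{lem:account}
In every run, $\cost(\Hold) - \OPT \leq k(K+1) + \Nearly + \Nlate$.
\end{lemma}

\begin{proof}
Let $\mathcal{G}$ consist of the internal predicted intervals, together with
the internal true intervals that have $a_{t} > A_{t}$ and do not fit. By
Lemma~\ref{lem:fit} and induction along the order, the greedy rule selects from
$\mathcal{G}$ exactly the accepted intervals.

Delete from $\mathcal{O}$ the intervals that are not internal, at most $k$ per
boundary, and those counted by $\Nlate$. Replace each remaining interval with
$a_{t} \leq A_{t}$ by its subinterval $(t,a_{t})$. The result is a feasible
subfamily of $\mathcal{G}$. Since the greedy rule is optimal, at least
$|\mathcal{O}| - kK - \Nlate$ intervals are accepted. All but $\Nearly$ of them
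yield hits, in distinct rounds $A_{t}$. The lemma follows from \eqref{eq:opt}.
\end{proof}

\section{Multiple NAT Predictors} \label{sec:multiple}

We assume that $T \geq 2$ and $M \leq T$, since the upper bounds are trivial
otherwise.

\subsection{Bandit Access Model}

Given a parameter $L$, call an interval $(t,a)$ \emph{short} if $a - t \leq L$
and \emph{long} otherwise. A long interval covers at least $L$ rounds. Hence a
feasible family within $[T]$ contains at most $G = mT/L$ long intervals. The
deterministic algorithm checks all short intervals and allows itself to lose
the long ones.

\begin{proof}[Proof of Theorem~\ref{thm:det}(b)]
In epoch $j$, pass the predictions of predictor $j$ to \Hold{}. Store the
requests and predictions of the last $L = \Theta(S)$ rounds of the epoch. End
the epoch after round $u$ if the page of an interval accepted in that round is
not $\sigma_{u}$, or if a stored round $t$ has $A_{t} = u < a_{t}$. Either
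event proves that predictor $j$ has erred, so there are at most $M$ epochs.

Only the last round of an epoch can accept intervals counted by $\Nearly$,
hence $\Nearly \leq kM$. Likewise, each epoch contributes at most one short
interval to $\Nlate$, hence $\Nlate \leq M + G$. Now apply
Lemma~\ref{lem:account}.
\end{proof}

\subparagraph*{Algorithm \Audit{}.}
The randomized algorithm checks a sample of the rounds for overlooked short
intervals, and rewards the predictors for useful long ones. Let
$S' = \lfloor S/C' \rfloor$, where the absolute constant $C'$ is fixed in the
space analysis. Set
\[
D = \left\lceil \Big( \frac{kT}{S M \log T} \Big)^{1/3} \right\rceil , \qquad
L = S' D , \qquad \gamma = \frac{1}{64(k+D)} \, .
\]
\Audit{} maintains a score vector $x \in \mathbb{Z}^{M}$, initially $0$. The
scores define a probability vector by $p_{j}(x) = 1/(\lambda - \gamma x_{j})$,
where $\lambda > \gamma \max_{j} x_{j}$ is the unique value for which the
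entries sum to $1$.

At the start of an epoch, \Audit{} fixes
\[
p^{\circ} = p(x) , \qquad
v_{j} = \lceil 1/p^{\circ}_{j} \rceil , \qquad
Z = \sum_{j} \frac{1}{v_{j}} , \qquad
\mu_{j} = \frac{1}{Z v_{j}} \, .
\]
In each round $t$ of the epoch, it draws $j_{t}$ from $\mu$ and passes
$a_{t} = a_{t}^{j_{t}}$ to \Hold{}. Independently, it \emph{audits} the round
with probability $1/D$. This means that it stores $(t, \sigma_{t}, a_{t},
j_{t})$ until the page returns, $L$ more rounds have been served, or the epoch
ends. Round $t$ causes at most one of the following updates.
\begin{itemize}
\item \emph{Reward.} If $(t,a_{t})$ is accepted and long, and $a_{t} = A_{t}$,
then $v_{j_{t}}$ is added to $x_{j_{t}}$ in round $A_{t}$.
\item \emph{Penalty of size $1$.} If $(t,a_{t})$ is accepted and
$a_{t} < A_{t}$, then $v_{j_{t}}$ is subtracted from $x_{j_{t}}$ in round
$a_{t}$.
\item \emph{Penalty of size $D$.} If round $t$ is audited, $a_{t} > A_{t}$, and
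$(t,A_{t})$ is short and internal, then $D v_{j_{t}}$ is subtracted from
$x_{j_{t}}$ in round $A_{t}$.
\end{itemize}
To recognize the first two events, each listed interval carries $j_{t}$ and a
bit that records whether its page has returned. The epoch ends after the first
round at whose end $p^{\circ}_{j}/p_{j}(x) \notin [1/2, 2]$ for some $j$.

We first bound the regret and then enforce the space budget. Let $p^{u}$ be the
value of $p(x)$ at the start of round $u$, and let $\Delta^{u}$ be the change
in $x$ during that round. The symbols $p^{\circ}$, $v$, $Z$, and $\mu$ always
refer to the epoch of the round under discussion. By construction,
\begin{equation} \label{eq:ratios}
1 \leq v_{j} p^{\circ}_{j} \leq 2 , \qquad
\tfrac{1}{2} \leq v_{j} p^{u}_{j} \leq 4 , \qquad
\mu_{j} v_{j} = 1/Z \leq 2 \, .
\end{equation}

\subparagraph*{Reference Runs.}
Whether round $t$ earns a reward depends on later queries, which in turn depend
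on the scores. To untangle this, give each round an independent seed that
determines its draw from $\mu$ and its audit decision. The \emph{reference run}
of round $t$ uses the actual seeds of all other rounds, but sets
$a_{t} = \infty$ and does not audit round $t$. It is independent of the seed of
round $t$.

\begin{lemma} \label{lem:reference}
Suppose that $A_{t} \leq T$ and that $a_{t} \geq A_{t}$ in the actual run. Then
the actual run and the reference run of round $t$ have the same scores and
epoch boundaries up to the start of round $A_{t}$. They also accept the same
predecessors of $(t,A_{t})$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:fit}, the acceptance of a predicted interval is determined by
the predicted intervals that precede it and the epoch boundaries before its
end. In both runs, the predicted interval of round $t$ does not precede
$(t,A_{t})$, and round $t$ causes no update before round $A_{t}$.

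Suppose that the scores and boundaries agree up to the start of a round
$u \leq A_{t}$. Then the queries and audits agree in all earlier rounds other
than $t$. So the same predecessors of $(t,A_{t})$ are accepted in round $u$. If
$u < A_{t}$, then the updates in round $u$ agree as well, and so does the
decision to end the epoch. The lemma follows by induction on $u$.
\end{proof}

Let $b_{t} = 1$ if $(t,A_{t})$ is long, internal, and fits in the reference run
of round $t$, and let $b_{t} = 0$ otherwise. Let
$E_{t} = \{ j : a_{t}^{j} \neq A_{t} \}$. Define
\[
\Lambda \, = \, \Ex \Big[ \sum_{t} b_{t} \, \mu(E_{t}) \Big]
+ \Ex \big[ \text{total size of the penalties} \big] \, .
\]

\begin{lemma} \label{lem:lambda}
$\Ex [ \Nearly + \Nlate ] \leq \Lambda$.
\end{lemma}

\begin{proof}
Each interval counted by $\Nearly$ causes a penalty of size $1$. By
Lemma~\ref{lem:reference}, a long interval counted by $\Nlate$ has $b_{t} = 1$
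and $j_{t} \in E_{t}$, an event of probability $\Ex[b_{t} \mu(E_{t})]$.

A short interval counted by $\Nlate$ is internal and has $a_{t} > A_{t}$. By
the same lemma, the event that these two conditions hold is determined by
$j_{t}$ and the reference run, so it is independent of the audit of round $t$.
Given this event, round $t$ causes a penalty of size $D$ with probability
$1/D$.
\end{proof}

Let $j^{*}$ be a best predictor, and let $e_{j}$ denote the $j$-th unit vector.

\begin{lemma} \label{lem:drift}
The updates satisfy
\begin{align}
\Ex \sum_{u} \langle e_{j^{*}} - p^{u}, \Delta^{u} \rangle
&\geq \Lambda/2 - 4 \eta^{\min} \, , \label{eq:d1} \\
\Ex \sum_{u} \langle p^{u} - p^{\circ}, \Delta^{u} \rangle
&\leq 2 \Lambda \, , \label{eq:d2} \\
\gamma \, \Ex \sum_{u} \sum_{j} ( p^{u}_{j} \Delta^{u}_{j} )^{2}
&\leq 16 \gamma G + \Lambda/4 \, , \label{eq:d3} \\
\Ex \sum_{u} \| \Delta^{u} \|_{1} &\leq 2MT \, . \label{eq:d4}
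\end{align}
\end{lemma}

\begin{proof}
Consider first the reward of round $t$. By Lemmas~\ref{lem:fit}
and~\ref{lem:reference}, it changes the scores by
\[
R_{t} = b_{t} \, \one[ j_{t} \notin E_{t} ] \, v_{j_{t}} e_{j_{t}} \, .
\]
Condition on the seeds of the other rounds, and suppose that $b_{t} = 1$. Let
$\tilde{p}$ be the value of $p^{A_{t}}$ in the reference run. Whenever the
reward is paid, the actual $p^{A_{t}}$ equals $\tilde{p}$, regardless of which
correct predictor earned it.

The conditional mean of $R_{t}$ is $1/Z$ in the coordinates outside $E_{t}$,
and $0$ in the others. So for any two probability vectors $y$ and $y'$ that are
fixed by the conditioning,
\[
\Ex \big[ \langle y - y', R_{t} \rangle \bigm| \text{other seeds} \big]
= \frac{y'(E_{t}) - y(E_{t})}{Z}
= \sum_{j \in E_{t}} \mu_{j} v_{j} ( y'_{j} - y_{j} ) \, .
\]
By \eqref{eq:ratios}, this is at least
$\mu(E_{t})/2 - 2 \cdot \one[j^{*} \in E_{t}]$ for
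$(y,y') = (e_{j^{*}}, \tilde{p})$. It is at most $2\mu(E_{t})$ for
$(y,y') = (\tilde{p}, p^{\circ})$.

Next, consider a penalty of size $d$ applied in round $u$. By
\eqref{eq:ratios}, it adds at least $d/2$ to
$\langle -p^{u}, \Delta^{u} \rangle$ and at most $2d$ to
$\langle p^{u} - p^{\circ}, \Delta^{u} \rangle$.

For each pair $(t,j)$, the sign of $a_{t}^{j} - A_{t}$ allows only one type of
update. Since audits have probability $1/D$, the expected absolute change in
$x_{j}$ caused by round $t$ is at most $\Ex[\mu_{j} v_{j}] \leq 2$. This proves
\eqref{eq:d4}. It also shows that penalties lower $x_{j^{*}}$ by at most
$2\eta^{\min}$ in expectation. Summing the contributions above gives
\eqref{eq:d1} and \eqref{eq:d2}.

Finally, the times $A_{t}$ are distinct and the list has at most $k$ entries.
Hence each round applies at most one reward, and penalties of total size at
most $k+D$. The rewarded intervals are long and form a feasible family, so
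there are at most $G$ of them. By \eqref{eq:ratios},
$\Ex \sum_{u,j} (p^{u}_{j} \Delta^{u}_{j})^{2} \leq 16 ( G + (k+D) \Lambda )$,
which is \eqref{eq:d3}.
\end{proof}

\begin{lemma} \label{lem:potential}
$\Lambda \leq 16 \eta^{\min} + 4M (1 + \ln(1+T))/\gamma + 64 \gamma G$ and
$k \, \Ex[K] \leq \Lambda + 2 \gamma G$.
\end{lemma}

\begin{proof}
Consider the potential
\[
\Psi(x) = \min_{\lambda > \gamma \max_{j} x_{j}}
\Big( \lambda - \sum_{j} \ln ( \lambda - \gamma x_{j} ) \Big) \, .
\]
The minimizer is the value of $\lambda$ that defines $p(x)$. Each round applies
at most one reward, so
$\gamma p^{u}_{j} \Delta^{u}_{j} \leq 4\gamma \leq 1/2$. The minimizer before
round $u$ thus remains admissible after it. Using
$-\ln(1-y) \leq y + y^{2}$ for $y \leq 1/2$, the change in $\Psi$ during round
$u$ is at most
\begin{equation} \label{eq:step}
- \sum_{j} \ln ( 1 - \gamma p^{u}_{j} \Delta^{u}_{j} )
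\, \leq \, \gamma \langle p^{u}, \Delta^{u} \rangle
+ \gamma^{2} \sum_{j} ( p^{u}_{j} \Delta^{u}_{j} )^{2} \, .
\end{equation}

Let $x$ be the final score vector and $\lambda$ its minimizer. The largest
entry of $p(x)$ is at least $1/M$, so
$\lambda - \gamma x_{j} \leq M + \gamma \|x\|_{1}$ for all $j$. Since
$\lambda > \gamma x_{j^{*}}$ and $\Psi(0) = M - M \ln M$,
\[
\Psi(x) - \Psi(0) \, \geq \,
\gamma x_{j^{*}} - M - M \ln \big( 1 + \gamma \|x\|_{1} / M \big) \, .
\]
By \eqref{eq:d4} and Jensen's inequality, the logarithm has expectation at most
$\ln(1+T)$. Sum \eqref{eq:step} over all rounds, take expectations, and apply
\eqref{eq:d1} and \eqref{eq:d3}. We get
\[
\Lambda/2 - 4 \eta^{\min}
\, \leq \, M (1 + \ln(1+T))/\gamma + 16 \gamma G + \Lambda/4 \, ,
\]
which proves the first claim.

For the second claim, consider an epoch that takes the scores from $x^{\circ}$
to $x$. Let $\lambda^{\circ}$ and $\lambda$ be the corresponding minimizers,
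and let $p = p(x)$. Substituting $\gamma x_{j} = \lambda - 1/p_{j}$ and
$\gamma x^{\circ}_{j} = \lambda^{\circ} - 1/p^{\circ}_{j}$ gives
\[
\Psi(x) - \Psi(x^{\circ}) - \gamma \langle p^{\circ}, x - x^{\circ} \rangle
= \sum_{j} \Big( \frac{p^{\circ}_{j}}{p_{j}} - 1
- \ln \frac{p^{\circ}_{j}}{p_{j}} \Big) \, .
\]
The function $y - 1 - \ln y$ is nonnegative, and it exceeds $1/6$ outside
$[1/2,2]$. So the right-hand sides sum to at least $K/6$ over the epochs. By
\eqref{eq:step}, \eqref{eq:d2}, and \eqref{eq:d3},
\[
\Ex[K]/6 \, \leq \, \gamma ( 2\Lambda + 16 \gamma G + \Lambda/4 ) \, .
\]
The second claim follows because $k\gamma \leq 1/64$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:account}, \ref{lem:lambda}, and~\ref{lem:potential}, the
regret of \Audit{} is at most
\[
k + 2\Lambda + 2\gamma G
\, = \, O \Big( \eta^{\min} + M (k+D) \log T + \frac{kT}{S D^{2}} \Big) \, .
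\]
Our choice of $D$ turns this into the claimed bound.

It remains to bound the space. The algorithm stores the cache, the list, the
audit records, the current scores, and the scores at the start of the epoch.
All other quantities can be recomputed within a round. If all scores are at
most $2MT^{2}$ in absolute value and there are at most $6S'$ audit records,
then this takes $O(k + M + S')$ words. Choose $C'$, and then $C$, large enough
that this is at most $S$ and that $S' \geq \log_{2} T$.

By \eqref{eq:d4} and Markov's inequality, the bound on the scores ever fails
with probability at most $1/T$. The number of audits in $L$ consecutive rounds
is binomial with mean $S'$. By the Chernoff bound, it exceeds $6S'$ with
probability at most $2^{-6S'} \leq T^{-2}$. So the bound on the records also
fails with probability at most $1/T$. If either bound is about to fail, the
algorithm drops its records and evicts arbitrarily from then on. This adds at
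most $2$ to its expected cost.
\end{proof}

\subsection{Full Information Access Model}

Our lower bounds exploit returns that the queried predictor does not announce.
An algorithm that sees all predictors, one of which is exact, can rule these
out.

\begin{proposition} \label{prop:full}
There is a deterministic algorithm with full information access and space
$O(k+M)$ whose regret is at most $kM$ on every instance with
$\eta^{\min} = 0$.
\end{proposition}

\begin{proof}
Run \Hold{} with a single epoch, and initially trust all predictors. In each
round, pass to \Hold{} the earliest prediction of a trusted predictor, and
record that predictor with the interval. If an interval is accepted in round
$u$ and its page is not $\sigma_{u}$, stop trusting its predictor at once.

The exact predictor is always trusted. Hence $a_{t} \leq A_{t}$ for all $t$,
and $\Nlate = 0$. Any other predictor contributes to $\Nearly$ only through
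intervals that are listed at the start of the round in which it loses trust.
Thus $\Nearly \leq k(M-1)$, and Lemma~\ref{lem:account} completes the proof.
\end{proof}

\appendix

\section{Comparing Two Markov Chains} \label{app:chain}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $h_{b} = \hel ( P^{b}(z_{b-1}), \tilde{P}^{b}(z_{b-1}) )$, which is
determined before step $b$. Define a third process that takes step $b$
according to $\tilde{P}^{b}$ if $h_{1} + \dots + h_{b} \leq \theta$, and
according to $P^{b}$ otherwise. It gives every trajectory with
$\Gamma \leq \theta$ the same probability as the second chain does.

Call $1 - \hel$ the \emph{affinity}. Fix a history up to $z_{b-1}$ with
$\tau = \theta - h_{1} - \dots - h_{b-1} \geq 0$. We claim that its
continuations under the first chain and under the third process have affinity
at least $1 - \tau$. This is clear if $b = B+1$ or $h_{b} > \tau$, since the
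continuations then have the same law. Otherwise, backward induction bounds the
affinity from below by $(1 - h_{b})(1 - (\tau - h_{b})) \geq 1 - \tau$.

Taking $b = 1$, the first chain and the third process have squared Hellinger
distance at most $\theta$. Their total variation distance is therefore at most
$\sqrt{2\theta}$. Hence
\[
\tilde{\Ex}[\phi]
\, \geq \, \tilde{\Ex} \big[ \phi \, \one[\Gamma \leq \theta] \big]
\, \geq \, \Ex \big[ \phi \, \one[\Gamma \leq \theta] \big] - \sqrt{2\theta}
\, \geq \, \Ex[\phi] - \Ex[\Gamma]/\theta - \sqrt{2\theta} \, ,
\]
where the last step uses Markov's inequality.
\end{proof}

\end{document}
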